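\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,array}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{invariant}{Invariant}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ma}{\mathbf{A}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mpp}{\mathbf{P}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tp}{\tilde{p}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\Sample}{\mathsf{Sample}}
\newcommand{\Trial}{\mathsf{Trial}}

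\title{A Simple Proof of the Quantum Speedup for Zero-Sum Games\\
via a Conserved Partition Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bouland, Getachew, Jin, Sidford and Tian showed that an $\eps$-approximate Nash equilibrium of an $m\times n$ zero-sum game with bounded payoffs can be found in quantum time $\tO(\sqrt{m+n}\cdot\eps^{-2.5}+\eps^{-3})$. We give a short proof of their theorem, with fewer logarithmic factors and no additive term. It uses only textbook amplitude estimation, amplitude amplification and martingale bounds. The main observation is that on a skew-symmetric game, with a slightly reduced step size, the Grigoriadis--Khachiyan method keeps its partition function within a constant factor of its initial value. This fact both proves convergence and normalizes the Gibbs sampler. Randomly shifted payoff estimates take the place of the quantum singular value transformation.
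\end{abstract}

\section{Introduction}\label{sec:intro}

Many quantum optimization algorithms run a classical multiplicative weights method and hand one step, sampling from a Gibbs distribution, to a quantum computer. Zero-sum games are the most basic example. Even here, the best known rate with square-root dependence on the dimension \cite{BGJST23,GJLW23} rests on a good deal of machinery. Its proofs combine a regret analysis, a procedure which periodically relearns the scale and the large entries of the Gibbs distribution, and an implementation of the exponential by the quantum singular value transformation (QSVT) \cite{GSLW19}. This suggests the following question.

\begin{quote}
\emph{How much of the sampler's work is already done by the dynamics of the game, and do elementary quantum subroutines suffice for the rest?}
\end{quote}

We show that the dynamics supply both the scale and the large entries. What remains is a three-line rejection sampler, which needs payoffs only up to constant additive error.

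\subsection{Zero-sum games}

Let $\Delta^d$ be the probability simplex in $\R^d$, and let $\ma\in[-1,1]^{m\times n}$ be a payoff matrix. A pair $(u,v)\in\Delta^m\times\Delta^n$ is an \emph{$\eps$-approximate Nash equilibrium (NE)} if its duality gap satisfies
\[
\max_{v'\in\Delta^n}u^\top\ma v'-\min_{u'\in\Delta^m}(u')^\top\ma v\le\eps .
\]
Grigoriadis and Khachiyan \cite{GK95} find such a pair in classical time $\tO((m+n)\eps^{-2})$. Quantum algorithms with runtimes $\tO(\sqrt{m+n}\,\eps^{-4})$ and $\tO(\sqrt{m+n}\,\eps^{-3})$ were given in \cite{LCW19} and \cite{vAG19}. The main theorem of Bouland et al.\ \cite[Theorem 4]{BGJST23} achieves failure probability $\alpha$ in time
\begin{equation}\label{eq:old}
O\Par{\frac{\sqrt{m+n}}{\eps^{2.5}}\log^4\Par{\frac{mn}{\eps}}\log^{2.5}\Par{\frac{mn}{\alpha\eps}}}
+\tO\Par{\frac{\sqrt{m+n}}{\eps^2}+\frac1{\eps^3}}.
\end{equation}

\paragraph{Our result.} We reprove this theorem for all $m,n,\eps,\alpha$, with a worst-case runtime bounded by the first term of \eqref{eq:old}.

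\begin{theorem}[informal, see Theorem~\ref{thm:main}]
With quantum query access to $\ma\in[-1,1]^{m\times n}$, time $\tO(\sqrt{m+n}\cdot\eps^{-2.5})$ suffices to write down a classical $\eps$-approximate NE with high probability.
\end{theorem}

\subsection{Gibbs sampling along the trajectory}\label{ssec:ideas}

The method of \cite{GK95} works with a skew-symmetric $N\times N$ matrix $\mb$, where $N=m+n+1$. It keeps a vector $w\in\R^N$, initially zero. Each of its $\tO(\eps^{-2})$ steps draws an index $j$ from the \emph{Gibbs distribution} $p=\exp(w)/Z$, where $Z=\sum_j e^{w(j)}$ is the \emph{partition function}, and adds a small multiple of column $j$ to $w$. To draw from $p$ by rejection sampling, one needs an estimate of $Z$, a good proposal distribution, and a way to accept with probability proportional to $e^{w(j)}$.

\paragraph{Our approach.} Each of these needs is met by one short lemma.
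\begin{enumerate}
\item \emph{The partition function is known in advance} (Lemma~\ref{lem:conserve}). Since $p^\top\mb p=0$, the quantity $\log Z$ has no first-order drift. If the step size is reduced by logarithmic factors, then $Z=\Theta(N)$ for the entire run. The upper bound on $Z$ is also the whole convergence proof.
\item \emph{The recent iterates form a good proposal} (Lemma~\ref{lem:hint}). Since $p$ moves slowly, the last $\tO(\eps^{-1})$ indices played already reveal its large entries.
\item \emph{Rough estimates of $w(j)$ can be exponentiated} (Lemma~\ref{lem:estimate}). An estimation error whose law does not depend on $j$ multiplies all acceptance probabilities by the same factor, and so does not affect the accepted sample. We make the law almost independent of $j$ by adding a random shift before estimating and subtracting it afterwards.
\end{enumerate}
The first two points use that the updates are generated by the algorithm itself. We therefore do not recover the auxiliary data structure of \cite[Theorem 3]{BGJST23}, which handles arbitrary update sequences. The theorem on games does not need it.

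\subsection{Related work}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\caption{\textbf{Ingredients in proofs of the $\sqrt{m+n}\cdot\eps^{-2.5}$ rate.}}\label{tab:compare}
\begin{tabular}{l*{3}{>{\raggedright\arraybackslash}p{4.05cm}}}
\toprule
& \cite{BGJST23} & \cite{GJLW23} & This paper\\
\midrule
Convergence & mirror descent, ghost iterates, subsampling & regret bound for sampled optimistic updates & $Z=\Theta(N)$\\
Normalization & re-estimated by a quantum tester in each phase & consistent amplitude estimation & the same fact\\
Proposal & rebuilt from extra samples in each phase & quantum $k$-maximum finding & the latest iterates\\
Acceptance & block-encodings, polynomial approximation, QSVT & block-encodings, polynomial approximation, QSVT & amplitude estimation with a random shift\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Quantum algorithms for games.} We know of two earlier proofs of this rate, compared in Table~\ref{tab:compare}. The closest is \cite{BGJST23}. From it we take the idea responsible for the exponent $2.5$: empirical frequencies plus a uniform floor give a \emph{hint} which dominates $p$ for about $\eps^{-1}$ steps. Lemma~\ref{lem:hint} is a version of that argument which needs no extra samples and no phases. Gao, Ji, Li and Wang \cite{GJLW23} use optimistic updates and a multi-sample Gibbs sampler based on \cite{Ham22}; their result is stated for matrices of operator norm at most one. Both proofs use QSVT, with circuits computed by the algorithm of \cite{Haa19}. Amplified rejection sampling for games comes from van Apeldoorn and Gily\'en \cite{vAG19}. They also estimate $w(j)$ to constant error, but use the estimates only to approximate $\max_j w(j)$. Recently, Sannia, Jasser, Lloyd and Menta \cite{SJLM26} proved the incomparable query bound $\tO((m+n)\eps^{-4/3})$.

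\paragraph{Other sources of our techniques.} The reduction to skew-symmetric games is classical \cite{GKT50}, and bounding $Z$ from above through $p^\top\mb p=0$ is the argument of \cite{GK95}. In continuous time, exact conservation of $\log Z$ is a known feature of learning in zero-sum games \cite{BP19,WTP22}. Our addition is to use a two-sided stochastic version in place of an estimator for $Z$. That state-independent noise cancels from Boltzmann weights is known in Monte Carlo simulation \cite{CD99,FSM17}. Adding and then removing a random offset is called subtractive dithering in signal processing. Applied to phases, it gives unbiased phase estimation \cite{LL23,vACGN23}, which \cite{SJLM26} use for games. We shift the estimated mean itself, so we never have to examine the error distribution of phase estimation.

\subsection{Future work}

We do not improve the exponent $2.5$, and the lower bound $\Omega(\sqrt{\max(m,n)\min(m,n,1/\eps)})$ of \cite{SJLM26} leaves a wide gap. It would also be interesting to know whether a conserved partition function can simplify quantum solvers for semidefinite programs.

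\subsection{Organization}

Section~\ref{sec:prelims} fixes the model and states the two quantum primitives we cite. Section~\ref{sec:overview} gives the algorithm and derives the main theorem from three statements, which are proved in Section~\ref{sec:sampler}. Appendix~\ref{app:sym} verifies the standard reduction to skew-symmetric games.

\section{Preliminaries}\label{sec:prelims}

\paragraph{General notation.} Logarithms are natural, and $\tO$ suppresses factors polylogarithmic in $m$, $n$, $1/\eps$ and $1/\alpha$. We write $x(j)$ for a coordinate of a vector, $e_j$ for a standard basis vector, and $\one$ for an all-ones vector. The indicator of an event $\mathcal{E}$ is $1_{\mathcal{E}}$. Exponentials of vectors and inequalities between vectors are entrywise.

\paragraph{Computation and access model.} We use the model of \cite{BGJST23}. The matrix is given by the unit-cost oracle $|i,j,s\rangle\mapsto|i,j,s\oplus\ma_{ij}\rangle$. Its entries are fixed-point numbers, say integer multiples of $2^{-b}$.\footnote{Other inputs can be rounded on the fly to a dyadic grid of width at most $\eps/4$. This changes every duality gap by at most $\eps/2$.} A word holds an entry, an index or an iteration counter. Operations on words are exact and take unit time; they include elementary functions and rotating a qubit by a computed angle. As in \cite{vAG19,BGJST23,GJLW23}, classically written memory can be read in superposition. Memory is initially zero and an access has unit cost. Strategies are output as lists of their nonzero entries.

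\paragraph{Quantum primitives.} A \emph{procedure} is a unitary circuit applied to $|0\rangle$, with an output register and a flag qubit indicating acceptance. Its probabilities are those of a measurement at the end. We describe procedures as randomized algorithms. Uniform choices from sets whose size is a power of two are made by Hadamard gates, biased coins are made by rotations, and the resulting registers are afterwards used only as controls. We cite two facts.

\begin{proposition}[Amplitude estimation, {\cite[Theorem 12 and its proof]{BHMT02}}]\label{prop:ae}
Suppose a procedure of cost $\tau$ accepts with probability $a\in(0,1)$, and let $M$ be a power of two. There is a procedure of cost $O(M\tau)$ whose output $\tilde a$ satisfies $|\tilde a-a|\le\pi/M+\pi^2/M^2$ with probability at least $8/\pi^2$. The law of $\tilde a$ depends only on $a$ and $M$.
\end{proposition}

The last sentence holds because the algorithm is phase estimation applied to an equal-weight superposition of two orthogonal eigenvectors, with eigenphases $\pm2\arcsin\sqrt a$.

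\begin{proposition}[Amplitude amplification, {\cite[Section 2]{BHMT02}, \cite[Lemma 2]{BBHT98}}]\label{prop:aa}
Given a procedure of cost $\tau$ and a number $a_0\in(0,1)$, there is an algorithm of worst-case cost $O(\tau/\sqrt{a_0})$ with the following property. If the procedure accepts with probability at least $a_0$, the algorithm succeeds with probability at least $1/4$. Conditioned on success, its output has the law of the procedure's output conditioned on acceptance.
\end{proposition}

This is the usual Grover iteration, run for a uniformly random number of rounds. (An extra fair coin ensures that the initial acceptance probability is at most $1/2$.)

\section{Overview of approach}\label{sec:overview}

Section~\ref{ssec:solver} presents the solver. Section~\ref{ssec:invariants} states two invariants and the guarantee of our sampler, and combines them to prove the main theorem.

\subsection{Solving skew-symmetric games with a Gibbs sampler}\label{ssec:solver}

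Let $N:=m+n+1\ge3$, let $\mpp:=\frac14(\ma+3\cdot\one\one^\top)\in[\frac12,1]^{m\times n}$, and set
\[
\mb:=\begin{pmatrix}0&-\mpp&\one\\ \mpp^\top&0&-\one\\ -\one^\top&\one^\top&0\end{pmatrix}\in[-1,1]^{N\times N}.
\]
Then $\mb^\top=-\mb$, and an entry of $\mb$ can be computed in $O(1)$ time. The following standard lemma is proved in Appendix~\ref{app:sym}.

\begin{lemma}\label{lem:sym}
Let $\eps\in(0,1)$. Suppose $z=(x,y,\lambda)\in\Delta^N$, with $x\in\R^m$ and $y\in\R^n$, satisfies $\mb z\le\frac{\eps}{48}\one$. Then $x,y\ne0$, and $(x/\norm{x}_1,\,y/\norm{y}_1)$ is an $\eps$-approximate NE for $\ma$.
\end{lemma}

Let $\beta$ and $L$ be the least powers of two satisfying the first two conditions below, and define $k$ and $T$ by the last two:
\begin{equation}\label{eq:params}
\beta\ge\frac{48(\log N+3)}{\eps},\qquad L\ge2\log\frac{2N\beta^2}{\alpha},\qquad k:=\beta L,\qquad T:=\beta k .
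\end{equation}
The solver takes $T$ steps of size $1/k$. Its state after $t$ steps is a list $j_1,\dots,j_t\in[N]$, which determines
\[
w_t:=\frac1k\sum_{r=1}^t\mb e_{j_r},\qquad Z_t:=\sum_{j\in[N]}e^{w_t(j)},\qquad p_t:=\frac{\exp(w_t)}{Z_t},
\]
as well as the \emph{hint}
\[
h_t(j):=L+\#\{r:\ \max(0,t-k)<r\le t,\ j_r=j\}.
\]
We store just two arrays, the list and the counts $h_t(j)-L$. Each is updated in $O(1)$ time per step.

\begin{algorithm}[ht]
\caption{$\mathsf{Solve}$}\label{alg:solve}
\DontPrintSemicolon
\For{$t=0$ \KwTo $T-1$}{
Call $\Sample$ (Proposition~\ref{prop:sample}) until it succeeds, and let $j_{t+1}$ be its output. Abort if the total number of calls in the run would exceed $8T$.\;
Append $j_{t+1}$ to the list and update the counts.\;
}
\Return $z:=\frac1T\sum_{r=1}^Te_{j_r}$\;
\end{algorithm}

\subsection{From two invariants to the main theorem}\label{ssec:invariants}

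We track the following properties of the state at time $t$.

\begin{invariant}[Known normalization]\label{inv:z}
$|\log Z_t-\log N|\le3$.
\end{invariant}

\begin{invariant}[Valid hint]\label{inv:h}
$k\,p_t\le e^4h_t$.
\end{invariant}

Both hold with high probability, with no work by the algorithm, as long as the samples are accurate in the following sense.

\begin{definition}
A random sequence $j_1,\dots,j_T$ is \emph{accurate} if, for each $0\le t<T$, the conditional law $\tp_t$ of $j_{t+1}$ given $j_1,\dots,j_t$ always satisfies $\norm{\tp_t-p_t}_1\le1/\beta$.
\end{definition}

\begin{lemma}\label{lem:conserve}
An accurate sequence satisfies Invariant~\ref{inv:z} for all $0\le t\le T$, except with probability at most $2Te^{-L}$.
\end{lemma}

\begin{lemma}\label{lem:hint}
If $N\ge\beta$, an accurate sequence satisfies Invariant~\ref{inv:h} for all $0\le t\le T$, except with probability at most $NTe^{-L}$.
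\end{lemma}

In turn, the invariants make accurate samples cheap.

\begin{proposition}\label{prop:sample}
Let $N\ge\beta$. There is a quantum algorithm $\Sample$ which reads the two arrays and always runs in time $O(\sqrt{N\beta}\log^2N)$. If both invariants hold at time $t$, it succeeds with probability at least $1/4$, and conditioned on success its output has law within $1/\beta$ of $p_t$ in $\ell_1$.
\end{proposition}

\begin{theorem}\label{thm:main}
Let $\eps,\alpha\in(0,1)$, and let $\ma\in[-1,1]^{m\times n}$ be given by a quantum oracle. With probability at least $1-\alpha$, a classical $\eps$-approximate NE for $\ma$ can be computed in worst-case time
\[
O\Par{\frac{\sqrt{m+n}}{\eps^{2.5}}\,\log^{4.5}(m+n)\,\log\Par{\frac{m+n}{\alpha\eps}}}.
\]
\end{theorem}

\begin{proof}
It suffices to produce a list satisfying Invariant~\ref{inv:z} at time $T$. Indeed, for its empirical distribution $z$, every entry of $\beta\mb z=w_T$ is then at most $\log Z_T\le\log N+3\le\beta\eps/48$, and Lemma~\ref{lem:sym} applies. Note also that $L\le e^{L/2}$ and \eqref{eq:params} give
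\begin{equation}\label{eq:fail}
(N+3)Te^{-L}\le2N\beta^2Le^{-L}\le\alpha .
\end{equation}

If $N<\beta$, maintain $w_t$ explicitly and draw $j_{t+1}$ from $p_t$ classically. Each step costs $O(N)=O(\sqrt{N\beta})$, and Lemma~\ref{lem:conserve} bounds the failure probability by $\alpha$.

If $N\ge\beta$, run Algorithm~\ref{alg:solve}. For the analysis, consider an idealized run which never aborts, and in which a call to $\Sample$ is replaced by an exact draw from $p_t$ whenever an invariant fails at time $t$. By Proposition~\ref{prop:sample}, the idealized sequence is accurate, and each call succeeds with conditional probability at least $1/4$. By Hoeffding's inequality, the idealized run needs more than $8T$ calls with probability at most
\[
\Pr[\mathrm{Bin}(8T,1/4)<T]\le e^{-T/4}\le e^{-L}.
\]
Together with Lemmas~\ref{lem:conserve} and~\ref{lem:hint} and \eqref{eq:fail}, this shows that with probability at least $1-\alpha$ it makes at most $8T$ calls and satisfies both invariants at all times $0\le t\le T$. On this event it coincides with the real run.

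In both cases the runtime is $O(T\sqrt{N\beta}\log^2N)=O(\sqrt N\beta^{2.5}L\log^2N)$, as claimed.
\end{proof}

Apart from the trivial case $m=n=1$, this bound is smaller than the first term of \eqref{eq:old} by a factor $\Omega(\log\frac{mn}{\alpha\eps})$. Thus \eqref{eq:old} follows even if each memory access is charged logarithmic time.

\section{Gibbs sampler implementation}\label{sec:sampler}

Section~\ref{ssec:maintain} establishes the invariants and is purely classical. Section~\ref{ssec:estimate} constructs our estimator of $w_t(j)$, and Section~\ref{ssec:reject} uses it in a rejection sampler.

\subsection{Establishing the invariants}\label{ssec:maintain}

Write $\E_r$ for expectation conditioned on $j_1,\dots,j_r$.

\begin{proof}[Proof of Lemma~\ref{lem:conserve}]
Let $X_r:=\frac1kp_r^\top\mb e_{j_{r+1}}\in[-\frac1k,\frac1k]$. Jensen's inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
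\[
\log\frac{Z_{r+1}}{Z_r}=\log\sum_{i\in[N]}p_r(i)\exp\Par{\frac{\mb_{i,j_{r+1}}}{k}}\in\left[X_r,\ X_r+\frac1{k^2}\right].
\]
By skew-symmetry $p_r^\top\mb p_r=0$, so
\[
|\E_rX_r|=\frac1k\left|p_r^\top\mb(\tp_r-p_r)\right|\le\frac1{k\beta}=\frac1T .
\]
Fix $t\in[T]$. Since $k^2/T=L$, the Azuma--Hoeffding inequality, for increments lying in intervals of length $2/k$, yields
\[
\Pr\Bigl[\,\Bigl|\sum_{r<t}(X_r-\E_rX_r)\Bigr|>\frac32\Bigr]\le2\exp\Par{-\frac{9k^2}{8T}}\le2e^{-L}.
\]
Outside this event, $|\log Z_t-\log Z_0|\le\frac32+1+\frac1L\le3$. As $Z_0=N$, a union bound over $t$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hint}]
If $0\le t-r\le k$, then $\norm{w_t-w_r}_\infty\le1$, and hence $p_t\le e^2p_r$. For $t<k$, taking $r=0$ gives $kp_t(j)\le e^2k/N\le e^2L$, so the invariant holds.

Now fix $t\ge k$ and $j\in[N]$, and put
\[
Y:=\sum_{r=t-k}^{t-1}1_{\{j_{r+1}=j\}}=h_t(j)-L,\qquad Q:=\sum_{r=t-k}^{t-1}\tp_r(j).
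\]
Accuracy gives $Q\ge k(e^{-2}p_t(j)-1/\beta)=e^{-2}kp_t(j)-L$. Moreover,
\[
\E_r\exp\Par{-1_{\{j_{r+1}=j\}}}=1-(1-e^{-1})\tp_r(j)\le\exp(-\tp_r(j)/2),
\]
so successive conditioning shows $\E e^{Q/2-Y}\le1$. By Markov's inequality, $Q\le2(Y+L)=2h_t(j)$ except with probability $e^{-L}$. When this holds, $kp_t(j)\le e^2(Q+L)\le3e^2h_t(j)\le e^4h_t(j)$. Take a union bound over $t$ and $j$.
\end{proof}

\subsection{Estimating payoffs with a random shift}\label{ssec:estimate}

From now on we fix $t<T$ and drop it from the subscripts of $w,Z,p,h$. Let $R$ be the least power of two with $R\ge240\beta\log N$, and let $\zeta:=e^{-17}/N$.

\begin{lemma}\label{lem:estimate}
There is a procedure of cost $O(\beta\log^2N)$ which, given $j$ in a control register, outputs a number $\tw(j)$ with the following properties. The event $\mathcal{E}_j:=\{|\tw(j)-w(j)|\le1\}$ has probability at least $1-\zeta$, and
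\[
c_j:=\E\left[e^{\tw(j)-w(j)}1_{\mathcal{E}_j}\right]\quad\text{satisfies}\quad|c_j-c|\le\frac{2|w(j)|}{R}
\]
for some $c\ge1/6$ which does not depend on $j$.
\end{lemma}

\begin{proof}
Every $w(j)$ lies in the grid $G:=2^{-b-2}k^{-1}\mathbb{Z}$. Draw a shift $s$ uniformly from $S:=G\cap[-R,R)$, and consider the following coin, which has cost $O(1)$ and is controlled on $j$ and $s$. Draw $r\in[T]$ uniformly, set $\xi:=\beta\mb_{j,j_r}$ if $r\le t$ and $\xi:=0$ otherwise, and accept with probability $\frac12+\frac{\xi+s}{4R}\in(0,1)$. Since $\beta/T=1/k$, we have $\E\xi=w(j)$. The coin therefore accepts with probability
\[
a=\frac12+\frac{y}{4R},\qquad\text{where }y:=w(j)+s .
\]
Keeping $j$ and $s$ fixed, apply Proposition~\ref{prop:ae} to this coin $O(\log\frac1\zeta)$ times independently, with $M=16R$. Let $\tilde a$ be the median of the results, put $\ty:=4R(\tilde a-\frac12)$, and output $\tw(j):=\ty-s$. The cost is $O(R\log\frac1\zeta)=O(\beta\log^2N)$. Each run has error at most $\frac1{4R}$ with probability at least $8/\pi^2>1/2$. By Hoeffding's inequality, the error $\tw(j)-w(j)=\ty-y$ then lies in $[-1,1]$ with probability at least $1-\zeta$, for every $j$ and $s$.

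Given $j$ and $s$, the law of $\ty$ depends only on $y$, by the last part of Proposition~\ref{prop:ae}. Hence
\[
g(y):=\E\left[e^{\ty-y}1_{\{|\ty-y|\le1\}}\right]\in\left[\frac{1-\zeta}{e},\,e\right]\subset\left[\frac16,\,4\right]
\]
is a single function on $(-2R,2R)$, the same for all $j$, and $c_j$ is its average over $w(j)+S$. Let $c$ be its average over $S$. Since $w(j)\in G$, translating $S$ by $w(j)$ replaces a fraction $\frac{|w(j)|}{2R}$ of its points. Thus $|c_j-c|\le4\cdot\frac{|w(j)|}{2R}$.
\end{proof}

The algorithm never needs to know $c$, because it cancels when we condition on acceptance.

\subsection{Proof of Proposition~\ref{prop:sample}}\label{ssec:reject}

Since $N\ge\beta$, we have $\norm{h}_1\le NL+k\le2NL$. Let $H\in[2NL,4NL)$ be a power of two, and picture a table with $H$ slots. It holds $L$ copies of each index in $[N]$, then the last $\min(t,k)$ entries of the list, then blanks. Index $j$ occupies exactly $h(j)$ slots. The table is not stored, as any slot can be computed from the list in $O(1)$ time.

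\begin{algorithm}[ht]
\caption{$\Trial$}
\DontPrintSemicolon
Draw a uniformly random slot. Reject if it is blank, and otherwise let $j$ be its content.\;
Compute $\tw(j)$ by Lemma~\ref{lem:estimate}.\;
Output $j$, and accept with probability $\min\{1,\ \kappa e^{\tw(j)}/h(j)\}$, where $\kappa:=e^{-8}k/N$.\;
\end{algorithm}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Let $\Sample$ be Proposition~\ref{prop:aa} applied to $\Trial$ with $a_0:=e^{-16}\beta/N$. Its cost is $O(\sqrt{N/\beta}\cdot\beta\log^2N)$, as required. Let $q(j)$ be the probability that $\Trial$ outputs $j$ and accepts. Assuming the invariants, we must show that $\norm{q}_1\ge a_0$ and that $q/\norm{q}_1$ is within $1/\beta$ of $p$.

On the event $\mathcal{E}_j$ the minimum in $\Trial$ is attained by its second argument, because
\[
\kappa e^{\tw(j)}\le e\kappa Zp(j)\le e^{-4}kp(j)\le h(j)
\]
by Invariants~\ref{inv:z} and~\ref{inv:h}. Splitting according to whether $\mathcal{E}_j$ occurs gives
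\[
q(j)=\frac{\kappa Z}{H}\,c_j\,p(j)+\delta_j,\qquad\text{where }0\le\delta_j\le\frac{\zeta h(j)}{H}.
\]
Set $\mu:=\kappa Zc/H$. By Invariant~\ref{inv:z},
\[
\mu\ge\frac{e^{-11}k}{24NL}\ge\frac{e^{-15}\beta}{N}.
\]
Next, $w(j)=\log p(j)+\log Z$, and the entropy of $p$ is at most $\log N$. Using Invariant~\ref{inv:z} once more, $\sum_jp(j)|w(j)|\le2\log N+3\le5\log N$. Lemma~\ref{lem:estimate} now yields
\[
\norm{\frac q\mu-p}_1\le\sum_{j\in[N]}p(j)\frac{|c_j-c|}{c}+\frac\zeta\mu\le\frac{60\log N}{R}+\frac1{e^2\beta}\le\frac1{2\beta}.
\]
In particular $\norm{q}_1/\mu$ is within $\frac1{2\beta}$ of $1$. Hence $\norm{q}_1\ge\mu/2\ge a_0$, and
\[
\norm{\frac{q}{\norm{q}_1}-p}_1\le\left|1-\frac{\norm{q}_1}{\mu}\right|+\norm{\frac q\mu-p}_1\le\frac1\beta.\qedhere
\]
\end{proof}

\appendix

\section{Reducing matrix games to skew-symmetric games}\label{app:sym}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
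Write $\gamma:=\eps/48$, $\sigma:=\norm{x}_1$ and $\rho:=\norm{y}_1$. The three blocks of $\mb z\le\gamma\one$ read
\[
\mpp y\ge(\lambda-\gamma)\one,\qquad\mpp^\top x\le(\lambda+\gamma)\one,\qquad\rho\le\sigma+\gamma .
\]
Since the entries of $\mpp$ lie in $[\frac12,1]$, the first two give $\lambda\le\rho+\gamma$ and $\sigma/2\le\lambda+\gamma$. Hence $1=\sigma+\rho+\lambda\le3\sigma+3\gamma$, so $\sigma\ge\frac14$ and $\rho\ge\sigma/2-2\gamma>0$.

Let $U$ be the largest entry of $\mpp^\top x/\sigma$, and let $V\in[\frac12,1]$ be the smallest entry of $\mpp y/\rho$. Then
\[
\sigma U\le\lambda+\gamma\le\rho V+2\gamma\le\sigma V+3\gamma,
\]
so $U-V\le12\gamma$. As $\ma=4\mpp-3\cdot\one\one^\top$, the duality gap of $(x/\sigma,y/\rho)$ for $\ma$ equals $4(U-V)\le\eps$.
\end{proof}

\end{document}
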